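\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}[1]{\mathfrak{#1}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\spin}{\mathfrak{spin}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Sym}{\mathrm{Sym}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{State Trajectory Independence Under Input Noise:\\ Lie Groups and the Seven-Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper classifies the nonlinear systems whose estimation error, both with and without process noise, evolves independently of the estimated trajectory.
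The noise is assumed to enter through the inputs and to satisfy a bracket rank condition.
The state manifold and the error function are arbitrary, and no symmetry or compactness is assumed.
We prove that such an error exists locally if and only if the system is locally a product of a group-affine system with left-invariant noise and finitely many octonionic systems on the seven-sphere.
The product is global when the property holds throughout a simply connected manifold and the vector fields are complete.
We also show that, for the relative motion of two vehicles with noisy inertial sensors, no choice of error function makes even the linearized covariance propagation independent of the estimate.
\end{abstract}

\section{Introduction}

In a linear system, the probability law of the estimation error can be propagated without knowing the estimate.
Invariant filtering extends this property to certain nonlinear systems.
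Barrau and Bonnabel~\cite{BB} proved that the invariant error on a given Lie group is \emph{state trajectory independent} exactly when the dynamics are group affine.
If the noise acts in the body frame, the left-invariant error retains this property in the presence of noise.

K.~C., Wickramasuriya, Bonnabel, Barrau, and Lee~\cite{Rel} applied this theory to the relative state of two vehicles.
They observed that the property is lost when both vehicles are noisy: the noise of the first spoils the left-invariant error, and the noise of the second spoils the right-invariant error.
They also asked what role trajectory independence plays beyond the extended Kalman filter, for instance in estimators that propagate an entire distribution.
Two questions follow.
Could a different error, perhaps unrelated to any group, restore the property?
More fundamentally, which noisy systems admit a trajectory independent error at all?

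Earlier characterizations prescribe part of the geometry or impose a different requirement.
The group and the error are given in~\cite{BB,Rel}.
Liu and Shen~\cite{LS} start from an affine connection, while Welde, Link, and van Goor~\cite{Weak} and Zhao et al.~\cite{Zhao} derive errors from given group actions.
Van Goor and Mahony~\cite{Sync} assume no group.
They characterize deterministic systems with a \emph{constant} error relative to an observer on a possibly larger space, and they obtain homogeneous spaces, as does Jouan's equivalence theorem~\cite{Jouan}.
In the present paper the estimate lives on the state manifold, the error function is unknown, and noise is included.

The answer involves Lie groups and the sphere $\Sph^7$ of unit octonions.
This pair is familiar from the Cartan--Schouten theorem on flat metric connections with skew torsion~\cite{CS}, and from Scheerer's work on compact homogeneous spaces with a section~\cite{Sch}.
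Those results do not apply here, since the torsion associated with an error function need not be skew, and noncompact groups such as $\mathsf{SE}_2(3)$ must be covered.
One step of our proof adapts the method of Olmos and Reggiani~\cite{OR}.

The contributions are as follows.
\begin{enumerate}
\item A complete local classification of systems with a trajectory independent noisy error, for input noise satisfying a rank condition, together with a global version (Theorem~\ref{thm:main}).
\item An example showing that the classification fails if the noise is required to be trajectory independent only after linearization (Example~\ref{ex:five}).
\item A proof that relative dynamics on a Lie group, with each vehicle's noise generating the Lie algebra, can have an estimate-independent covariance equation only if the adjoint representation is bounded (Theorem~\ref{thm:rel}). This excludes the navigation model of~\cite{Rel}.
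\end{enumerate}
All results concern the propagation step of a filter.

Section~\ref{sec:def} formulates the problem.
Section~\ref{sec:class} proves the classification, Section~\ref{sec:rel} treats relative dynamics, and Section~\ref{sec:con} concludes.
A geometric lemma is proved in the Appendix.

\section{State Trajectory Independence with Noise}\label{sec:def}

\subsection{Systems and Error Functions}

Let $\M$ be a connected manifold of dimension $n$.
All data are smooth.
Consider the Stratonovich equation
\begin{align}
dx = X_u(x)\,dt+\sum_{j=1}^r Y_j(x)\circ\big(v_j\,dt+\epsilon\,dW_j\big), \label{eqn:sys}
\end{align}
where $W$ is a standard Brownian motion in $\R^r$ and $\epsilon\ge0$.
The input $u$ ranges over an arbitrary set, and the input $v\in\R^r$ is corrupted by noise, as for a gyroscope or an accelerometer.
A general noise covariance is absorbed into the fields $Y_j$.
The estimate $\bar x$ follows \eqref{eqn:sys} with the same inputs and $\epsilon=0$.

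Let $\f l$ be the Lie algebra generated by all $X_u$ and $Y_j$, and let $\f a$ be the ideal of $\f l$ generated by the $Y_j$.
Define
\begin{align*}
\Delta=\tfrac12\sum_j Y_j^2,\qquad C=\sum_jY_j\otimes Y_j\in\Sym^2\f a .
\end{align*}
Both are unchanged by an orthogonal transformation of the channels $(v,W)$.

\begin{assumption}\label{as:rank}
The fields of $\f a$ span every tangent space of $\M$.
\end{assumption}

This is the parabolic H\"ormander condition.
It allows the noise to reach some states only through the drift, as accelerometer noise reaches position.

An \emph{error function} is a map $E(\bar x,x)\in\R^n$, defined near the diagonal of $\M\times\M$, such that $E(x,x)=0$ and $\partial_xE$ is invertible.
A differential operator $P$ on the domain of $E$ is \emph{projectable} if there is an operator $P'$ on the range of $E$ with
\begin{align*}
P(\phi\circ E)=(P'\phi)\circ E\quad\text{for all }\phi.
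\end{align*}
The projection $P'$ is unique, and projection respects linear combinations and commutators.
We write $P_1\oplus P_2$ for the sum of $P_1$ acting on $\bar x$ and $P_2$ acting on $x$.
The generator of the pair $(\bar x,x)$ is then
\begin{align}
X\oplus(X+\epsilon^2\Delta),\qquad X=X_u+\sum_jv_jY_j. \label{eqn:gen}
\end{align}

\begin{definition}[ETI, NTI]
The system has a \emph{trajectory independent error} (ETI) for $E$ if \eqref{eqn:gen} is projectable for all inputs when $\epsilon=0$.
It has a \emph{trajectory independent noisy error} (NTI) for $E$ if \eqref{eqn:gen} is projectable for all inputs and all $\epsilon\ge0$.
\end{definition}

ETI is the property studied in~\cite{BB,Rel}.
NTI says that the error is a diffusion whose coefficients do not involve the estimate.
Equivalently, $0\oplus\Delta$ is projectable, and for each $X\in\f l$ the field $X\oplus X$ projects to a vector field $F_X$.
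The map $X\mapsto F_X$ is a homomorphism, and $F_X(0)=0$ because $X\oplus X$ is tangent to the diagonal.

An extended Kalman filter sees $E$ only through the coframe $\omega_{\bar x}=\partial_xE(\bar x,\bar x):T_{\bar x}\M\to\R^n$.
It propagates its covariance by $\dot P=A_XP+PA_X^T+\epsilon^2Q$, where
\begin{align}
\mathcal L_X\omega=A_X\,\omega,\qquad Q=\sum_j\omega(Y_j)\,\omega(Y_j)^T, \label{eqn:AQ}
\end{align}
and $\mathcal L_X$ is the Lie derivative.

\begin{definition}[CTI]
The system has a \emph{trajectory independent covariance} (CTI) for $E$ if, for all inputs, the matrices $A_X$ and $Q$ do not depend on $\bar x$.
\end{definition}

NTI implies CTI, with $A_X=DF_X(0)$ and with $Q$ the diffusion matrix of the error at $0$.
Under CTI, $A_X$ is constant for every $X\in\f l$, and
\begin{align}
A_{[X,X']}=-[A_X,A_{X'}]. \label{eqn:anti}
\end{align}

For a tensor of vector fields, let $\sigma$ denote pointwise evaluation, so that $\sigma(Z\otimes Z')(x)=Z(x)\otimes Z'(x)$.
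Let $\mathcal C$ be the smallest $\ad\,\f l$-invariant subspace of $\Sym^2\f a$ containing $C$.

\begin{lemma}\label{lem:finite}
Suppose that CTI holds.
Then $\dim\f l\le n+n^2$, and an element of $\f l$ that vanishes on a nonempty open set is zero.
Moreover, $\mathcal C$ contains a tensor
\begin{align*}
C^+=\sum_\nu Z_\nu\otimes Z_\nu,\qquad \mathrm{span}\{Z_\nu\}=\f a .
\end{align*}
\end{lemma}
\begin{proof}
If $A_X=0$, then $X$ commutes with the frame dual to $\omega$.
If it also vanishes at one point, it vanishes on the connected manifold $\M$.
This proves the first two claims.
The images of the $Y_j$ under the adjoint group of $\f l$ span $\f a$.
Thus we may take for $C^+$ a sum of finitely many images of $C$ under that group.
\end{proof}

By Assumption~\ref{as:rank}, $\sigma(C^+)$ is the inverse of a Riemannian metric, which we call the \emph{noise metric}.

\subsection{Group Models and Octonionic Models}

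A vector field on a Lie group $\G$ is \emph{group affine} if it has the form $\xi g+\tilde X(g)+g\zeta$, where $\xi,\zeta\in T_e\G$ and
\begin{align}
\tilde X(hg)=h\tilde X(g)+\tilde X(h)g . \label{eqn:aut}
\end{align}
We use matrix notation for translations, as in~\cite{Rel}.
These fields are analytic and complete, since they generate the action of $\G\rtimes\mathrm{Aut}(\G)$.

\begin{example}[Group model]\label{ex:group}
We call \eqref{eqn:sys} a \emph{group model} if $\M$ is a connected Lie group, all $X_u$ and $Y_j$ are group affine, and $\Delta$ commutes with left translations.
The error $E=\log(\bar g^{-1}g)$ is ETI by~\cite{BB}.
It is NTI because $g\mapsto\bar g^{-1}g$ preserves $\Delta$.

A single vehicle with a noisy, unbiased inertial measurement unit (IMU) in uniform gravity is a group model on $\mathsf{SE}_2(3)$.
Its six fields $Y_j$ are left invariant, and their brackets with the drift supply the position directions.
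\end{example}

\begin{example}[Octonionic model]\label{ex:oct}
Let $J_1,\dots,J_7$ be the right multiplications by the imaginary unit octonions.
These are skew $8\times8$ matrices with $J_aJ_b+J_bJ_a=-2\delta_{ab}I$.
The products $J_aJ_b$ with $a<b$ span the Lie algebra $\spin(7)$, which is transitive on $\Sph^7$.

We call \eqref{eqn:sys} an \emph{octonionic model} if $\M=\Sph^7$, all fields have the form $x\mapsto Kx$ with $K\in\spin(7)$, and $\Delta$ is a positive multiple of the Laplace--Beltrami operator.
The 21 channels $J_aJ_bx$ give such a $\Delta$.
Indeed, that operator is $\mathsf{Spin}(7)$-invariant, and the isotropy group $\mathsf G_2$ is irreducible on the tangent space.

Using the classical frame $J_c\bar x$, define $E_c=\langle J_c\bar x,x\rangle$ on the set $\langle\bar x,x\rangle>0$.
Write $K=-\frac14\sum_{a,b}\Omega_{ab}J_aJ_b$ with $\Omega$ skew.
Then $[J_c,K]=\sum_b\Omega_{cb}J_b$, so without noise
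\begin{align*}
\dot E_c=\langle[J_c,K]\bar x,x\rangle=(\Omega E)_c .
\end{align*}
Furthermore, $(\langle\bar x,x\rangle,E)$ are the coordinates of $x$ in the orthonormal basis $\bar x,J_1\bar x,\dots,J_7\bar x$.
The expression of $\Delta$ in these coordinates does not depend on $\bar x$, and NTI follows.
\end{example}

\begin{remark}\label{rem:notgroup}
An octonionic model is not group affine for any group structure, even locally.
More generally, suppose that $\f l$ is compact semisimple and transitive on a compact manifold $\M$, and that it is locally equivalent to an algebra of group-affine fields on a simply connected group $\G$.
The compact simply connected group with Lie algebra $\f l$ then acts on $\G$ with an open orbit, hence transitively.
It acts on the universal cover of $\M$ with the same connected stabilizer.
That cover is therefore diffeomorphic to the compact Lie group $\G$, which is impossible for $\Sph^7$.
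\end{remark}

\section{Classification of Trajectory Independent Noisy Errors}\label{sec:class}

A system on a product manifold is called a \emph{product} if each $X_u$ is a sum of vector fields of the individual factors and each $Y_j$ is a vector field of a single factor.
The factors then have independent noises, although they may share the input $u$.

\begin{theorem}[NTI]\label{thm:main}
Suppose that Assumption~\ref{as:rank} holds, and let $o\in\M$.
Then (i) and (ii) are equivalent.
\renewcommand{\labelenumi}{\textit{(\roman{enumi})}}
\begin{enumerate}
\item On a neighborhood of $o$, the system \eqref{eqn:sys} is NTI for some error function.
\item There are a simply connected Lie group $\G$, possibly trivial, an integer $m\ge0$, and a diffeomorphism from a neighborhood of $o$ onto an open subset of
\begin{align*}
\G\times(\Sph^7)^m
\end{align*}
that carries \eqref{eqn:sys}, after an orthogonal transformation of the channels, to the product of a group model and $m$ octonionic models.
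\end{enumerate}
If the system is NTI on all of $\M$, the manifold is simply connected, and all $X_u$ and $Y_j$ are complete, then the diffeomorphism can be taken from $\M$ onto $\G\times(\Sph^7)^m$.
\end{theorem}

\begin{corollary}\label{cor:group}
Suppose that Assumption~\ref{as:rank} holds, and that $n\le6$ or $\f l$ has no ideal isomorphic to $\so(7)$.
Then the system is locally NTI if and only if it is locally a group model.
\end{corollary}

Neither ETI nor CTI can replace NTI in these statements.

\begin{example}\label{ex:five}
Let $R_\theta$ be the rotation by $\theta$ about a fixed axis, and let
\begin{align*}
\M=\big(\mathsf{SO}(3)\times\mathsf{SO}(3)\big)/\{(R_\theta,R_{2\theta})\}.
\end{align*}
Take $X_u=0$, and let the $Y_j$ be the six standard generators.
The isotropy group fixes a line in $T_o\M$ and rotates two planes by $\theta$ and $2\theta$.
It acts in the same way through the representation $\varrho$ of the first factor on traceless symmetric $3\times3$ matrices.

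Give $\M$ the invariant metric with inverse $\sigma(C)$, and choose an isometric intertwiner $\omega_o$ between these two representations.
It extends to a coframe with $a^*\omega=\varrho(a)\omega$ for all group elements $a$.
The error $E=\omega_{\bar x}(\exp_{\bar x}^{-1}x)$ satisfies $E(a\bar x,ax)=\varrho(a)E(\bar x,x)$ and $Q=I$.
Hence it is both ETI and CTI.

There is no compact simply connected Lie group of dimension five.
By Remark~\ref{rem:notgroup}, this system is not locally group affine, and by Corollary~\ref{cor:group} it is not NTI for any error.
\end{example}

The proof of Theorem~\ref{thm:main} has three parts.
We first show that the noise has a transitive algebra of symmetries.
We then split off the spheres.
Finally, we find among the remaining symmetries an ideal that acts simply transitively.

\subsection{Symmetries of the Noise}

We work with finite-dimensional Lie algebras $\f f$ of germs of vector fields at $o$.
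The subalgebra of fields vanishing at $o$ is denoted by $\f f_o$, and $\f f$ is \emph{transitive} if its values span the tangent space.
A transitive algebra is determined, up to local diffeomorphism, by the pair $(\f f,\f f_o)$.
The following fact is used repeatedly.
\begin{itemize}
\item[(F)] A subspace of $\f f_o$ that is invariant under a transitive subalgebra of $\f f$ is zero.
\end{itemize}
Indeed, the flows of that subalgebra carry the common zero $o$ to all nearby points.
A Lie algebra is \emph{compact} if it has an $\ad$-invariant inner product.
Recall also that a semisimple ideal of any Lie algebra is a direct summand.

\begin{lemma}\label{lem:sym}
Suppose that Assumption~\ref{as:rank} holds and the system is NTI near $o$.
Then there is a finite-dimensional Lie algebra $\f b$ of germs with the following properties.
\begin{itemize}
\item[(P1)] $\f b=\f l+\f c$, where $\f c$ is a transitive ideal of $\f b$ whose elements commute with $\Delta$.
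\item[(P2)] There is a homomorphism $\alpha:\f l\to\f b_o$ that is the identity on $\f l_o$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the smallest vector space of operators that contains $\Delta$ and is closed under commutators with $\f l$.
Let $\f c$ consist of the germs of vector fields commuting with all of $\mathcal D$.
By the Jacobi identity, $[\f l,\f c]\subset\f c$.
Since $\sum_\nu Z_\nu^2\in\mathcal D$, the elements of $\f c$ are Killing fields of the noise metric.
Hence $\f b=\f l+\f c$ is a finite-dimensional Lie algebra.

Put $E_o=E(o,\cdot)$ and $\alpha(X)=E_o^*F_X$.
This is a homomorphism into the fields vanishing at $o$.
If $X(o)=0$, then $X\oplus X$ restricts to $X$ on $\{o\}\times\M$, so $\alpha(X)=X$.

Because $[X\oplus X,0\oplus D]=0\oplus[X,D]$, the operator $0\oplus D$ is projectable for every $D\in\mathcal D$.
If $D'$ is its projection, restriction to $\bar x=o$ gives $D=E_o^*D'$ and
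\begin{align*}
[X,D]=E_o^*[F_X,D']=[\alpha(X),D].
\end{align*}
Thus $X-\alpha(X)\in\f c$, and so $\alpha(X)\in\f b_o$.
The field $X-\alpha(X)$ has the value $X(o)$ at $o$, so $\f c$ is transitive.
\end{proof}

From now on the local argument uses only (P1), (P2), and the transitivity of $\f a$.
Let $\mathsf B$ be the simply connected group with Lie algebra $\f b$.
Let $\Gamma$, $\mathsf L$, and $\mathsf B_o$ be its connected subgroups with Lie algebras $\f c$, $\f l$, and $\f b_o$.
Then $\Gamma$ is normal and $\mathsf B=\Gamma\mathsf L$.
We abbreviate $\Ad_bZ$ by $bZ$.

\begin{lemma}\label{lem:bounded}
The fields of $\f c$ preserve the noise metric, and $b\f a$ is transitive for every $b\in\mathsf B$.
Moreover,
\begin{align*}
\f w=\{Z\in\f b\mid \text{the orbit }\Gamma Z\text{ is bounded}\}
\end{align*}
is an ideal of $\f b$ containing $\f a$.
\end{lemma}
\begin{proof}
Since $\f c$ is an ideal, the tensors $C'\in\Sym^2\f b$ for which $\sigma(C')$ is $\f c$-invariant form an $\ad\,\f b$-invariant subspace.
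It contains $C$, and hence $C^+$.
Therefore
\begin{align}
\sum_\nu(\gamma Z_\nu)(o)\otimes(\gamma Z_\nu)(o)=\sigma(C^+)(o),\quad\gamma\in\Gamma. \label{eqn:const}
\end{align}
The right side is positive definite, so $\gamma\f a$ is transitive.
The same holds for $b\f a$, because $\mathsf L$ preserves $\f a$.

By (F), the maps $Z\mapsto(\gamma Z)(o)$ have no common kernel.
Finitely many of them therefore define a norm on $\f b$, and \eqref{eqn:const} bounds $\Gamma Z_\nu$ in that norm.
Thus $\f a\subset\f w$.
Finally, $\f w$ is $\mathsf B$-invariant because $\Gamma$ is normal.
\end{proof}

Although $\Gamma$ may be noncompact, the closure $\mathsf H$ of its image in $\mathsf{GL}(\f w)$ is a compact group.
It preserves an inner product, so $\f c\cap\f w$ is a compact Lie algebra.
Consequently,
\begin{align}
\f s=[\f c\cap\f w,\f c\cap\f w] \label{eqn:s}
\end{align}
is a compact semisimple ideal of $\f b$, possibly zero.

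\subsection{Spherical Factors}

An ideal $\f s_1$ of an algebra of germs is called a \emph{sphere ideal} if $(\f s_1,(\f s_1)_o)$ is isomorphic to the standard pair $(\so(d+1),\so(d))$ for some $d\ge4$.
A sphere ideal lies in every transitive ideal.
Otherwise, being simple, it would commute with that ideal, and (F) would give $(\f s_1)_o=0$.

\begin{lemma}\label{lem:sphere}
Suppose that $\f b$ has a sphere ideal $\f s_1$.
After an orthogonal transformation of the channels, the system is locally the product of an octonionic model and a system that again satisfies Assumption~\ref{as:rank}, (P1), and (P2).
Moreover, $\spin(7)$ is an ideal of $\f l$.
\end{lemma}
\begin{proof}
\emph{Splitting.}
Write $\f b=\f s_1\oplus\f b'$.
The projection of $\f b_o$ to $\f s_1$ normalizes $\so(d)$, which is its own normalizer.
Hence $\f b_o=\so(d)\oplus\f b'_o$.
So $\M$ is locally $\Sph^d\times\M'$, with $\f s_1$ acting on the first factor and $\f b'$ on the second.

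Write $Y_j=Y_j^1+Y_j'$ accordingly.
The mixed block of $\sigma(C)$ determines the tensor $\sum_jY_j^1\otimes Y_j'\in\f s_1\otimes\f b'$.
This tensor is invariant under $\f s_1\subset\f c$, and is therefore zero.
Thus the maps $v\mapsto\sum v_jY_j^1$ and $v\mapsto\sum v_jY_j'$ have orthogonal row spaces.
In a suitable orthonormal basis of $\R^r$, each channel then lies in $\f s_1$ or in $\f b'$.

It follows that $\f a=\f a_1\oplus\f a'$, with each summand transitive on its factor, and that $\Delta=\Delta_1+\Delta'$.
The operator $\Delta_1$ is nonzero and rotation invariant, so it is a positive multiple of the Laplace--Beltrami operator.

\emph{Dimension of the sphere.}
The simply connected group $\mathsf A_1$ with Lie algebra $\f a_1$ acts isometrically on $\Sph^d$ with an open orbit, hence transitively.
Its stabilizer is connected.
By (P2), the $\so(d)$-component of $\alpha$ gives a representation $\varrho$ of $\mathsf A_1$ on $T_o\Sph^d$ that extends the isotropy representation.
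Therefore $T\Sph^d$ is trivial.
The only parallelizable spheres of positive dimension are $\Sph^1$, $\Sph^3$, and $\Sph^7$~\cite{BM}, so $d=7$.

\emph{Identification of $\f a_1$.}
The image of $\mathsf A_1$ in $\mathsf{SO}(8)$ is connected and irreducible, and hence closed~\cite[App.~5]{KN}.
By the classification of transitive actions on spheres~\cite[7.13]{Besse}, $\f a_1$ is conjugate under $\mathsf O(8)$ to one of
\begin{align*}
\so(8),\quad \f{sp}(2)\oplus\f{sp}(1),\quad\spin(7),
\end{align*}
or to a subalgebra of $\f u(4)$.

The algebra $\so(8)$ has no nontrivial representation of dimension seven, so $\varrho$ cannot exist in that case.
For $\f{sp}(2)\oplus\f{sp}(1)$, the summand $\f{sp}(2)$ meets the isotropy algebra and thus acts nontrivially in $\varrho$.
Its only nontrivial real irreducible representation of dimension at most seven is $\R^5$.
The complementary plane is then fixed by the whole algebra.
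But the isotropy representation on $\mathbb H\oplus\mathrm{Im}\,\mathbb H$ has no fixed vector, which excludes this case.

Suppose that $\f a_1\subset\f u(4)$, and write the channels on the sphere as $iH_jx$ with $H_j$ Hermitian.
Their diffusion tensor is $\kappa$ times the round one, with $\kappa>0$.
Let $x,y\in\mathbb C^4$ be orthonormal.
Testing the tensor at $x$ on the vectors $ix$, $y$, and $iy$ gives
\begin{align*}
\sum_j(x^*H_jx)^2=\kappa,\qquad\sum_j|y^*H_jx|^2=2\kappa .
\end{align*}
Apply the first identity at $(x+e^{i\theta}y)/\sqrt2$ and average over $\theta$ to obtain
\begin{align*}
\kappa=\tfrac14\sum_j(x^*H_jx+y^*H_jy)^2+\kappa .
\end{align*}
Thus $x^*H_jx=-y^*H_jy$ for every orthonormal pair.
Three mutually orthonormal vectors now force $x^*H_jx=0$, contradicting $\kappa>0$.
Hence $\f a_1=\spin(7)$.

\emph{The remaining factor.}
The projection of $\f l$ to $\so(8)$ normalizes $\spin(7)$, which is its own normalizer.
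So $\f l=\spin(7)\oplus\f l'$ with $\f l'\subset\f b'$, and the first factor is an octonionic model.
The second factor satisfies (P1) with $\f c\cap\f b'$, and (P2) with the $\f b'_o$-component of $\alpha|_{\f l'}$.
\end{proof}

\subsection{Construction of the Group}

Put $\f k=\f c_o$.
Since $\f c$ consists of Killing fields, $\f k$ embeds in $\so(T_o\M)$.
Thus
\begin{align*}
\f k=\f k_0\oplus\f k_1\oplus\dots\oplus\f k_q,
\end{align*}
where $\f k_0$ is the center and the other summands are simple.
The trace form of the representation of $\f b_o$ on $T_o\M$ is invariant, and it is negative definite on the ideal $\f k$.
So $\f k$ is a direct summand of $\f b_o$, and the resulting projections $\pi_i:\f b_o\to\f k_i$ are homomorphisms.

We will extend each $\pi_i|_{\f k}$ to a homomorphism on $\f b$.
The group of Theorem~\ref{thm:main} will come from their common kernel in $\f c$.
The simple summands require the following lemma, which is proved in the Appendix.

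\begin{lemma}\label{lem:normal}
Let $\f e$ be a compact Lie algebra of germs of Killing fields, and let $\f p$ be a transitive subalgebra.
Suppose that the inverse metric is $\sigma(C')$ for an $\ad\,\f p$-invariant, positive definite $C'\in\Sym^2\f p$.
Then $\f p$ is an ideal of $\f e$, or $\f e$ has a sphere ideal.
\end{lemma}

A \emph{retraction} onto a subalgebra is a homomorphism that restricts to the identity on it.

\begin{lemma}\label{lem:simple}
If $\f b$ has no sphere ideal, then there is a retraction $\beta_i:\f b\to\f k_i$ for each $i\ge1$.
\end{lemma}
\begin{proof}
We begin with an observation.
\begin{itemize}
\item[(R)] Let $\f j$ be a transitive ideal of $\f f$. If a simple ideal of $\f f_o$ is not contained in $\f j$, then $\f f$ retracts onto it.
\end{itemize}
Indeed, it maps isomorphically onto a simple ideal of $\f f/\f j\cong\f f_o/\f j_o$, which is a direct summand.

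Applying (R) with $\f j=\f w$, we may assume that $\f k_i\subset\f w$.
Then $\f k_i\subset\f s$ by \eqref{eqn:s}.
Since $\f s$ is a direct summand of $\f b$, it suffices to retract $\f s$ onto $\f k_i$.

Let $\mathsf N$ be the local orbit of $\f s$ through $o$, and put $\f n=\f s+\f b_o$.
The isotropy algebras at points of $\mathsf N$ all agree with $\f b_o$ modulo $\f s$.
Hence a field of $\f b$ is tangent to $\mathsf N$ at any given point of $\mathsf N$ exactly when it belongs to $\f n$.
Let $\rho$ denote restriction of $\f n$ to $\mathsf N$.

Every ideal of $\f s$ is an ideal of $\f b$, so $\rho$ is injective on $\f s$ by (F).
We identify $\f s$ with its image.
It also follows that $\ker\rho\subset\f b_o$ commutes with $\f s$, and therefore
\begin{align}
\pi_i(\ker\rho)=0. \label{eqn:ker}
\end{align}
The centralizer of $\f s$ among the germs of vector fields on $\mathsf N$ is isomorphic to $N_{\f s}(\f s_o)/\f s_o$, where $N_{\f s}$ denotes the normalizer.
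This algebra is compact, and hence so is $\rho(\f n)$.
Define the compact subalgebras
\begin{align*}
\f p=\rho(\f a\cap\f n),\qquad\f e=\f s+\f p .
\end{align*}

Give $\f a$ the inner product dual to $C^+$.
In the noise metric, the length of a tangent vector is the least norm of a field in $\f a$ taking that value.
For vectors tangent to $\mathsf N$, all such fields lie in $\f a\cap\f n$.
So $\f p$ is transitive on $\mathsf N$, and the induced metric has inverse $\sigma(C'')$ for a positive definite $C''\in\Sym^2\f p$.
This metric is $\f s$-invariant.

The tensors in $\Sym^2\f p$ with $\f s$-invariant evaluation form an $\ad\,\f p$-invariant subspace.
Averaging $C''$ over the compact adjoint group of $\f p$ therefore gives an invariant, positive definite $C'$ such that $\sigma(C')$ is $\f e$-invariant.
A sphere ideal of $\f e$ would lie in $\f s$ and be a sphere ideal of $\f b$.
By Lemma~\ref{lem:normal}, $\f p$ is thus an ideal of $\f e$.

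Note that $\f k_i$ is an ideal of $\f e_o\subset\rho(\f b_o)$.
If $\f k_i\not\subset\f p$, then (R) retracts $\f e$ onto $\f k_i$.

If $\f k_i\subset\f p$, we use $\alpha$.
By (P2) and \eqref{eqn:ker}, the map $\pi_i\circ\alpha$ descends from $\f a\cap\f n$ to a homomorphism $\f p\to\f k_i$.
For $Y\in\f k_i$, choose $X\in\f a\cap\f n$ with $X-Y\in\ker\rho$.
Then $X\in\f l_o$, so $\pi_i\alpha(X)=\pi_i(X)=Y$.
The homomorphism is therefore a retraction.
It extends to $\f e$, because an ideal of a compact Lie algebra is a direct summand.

In both cases, restriction to $\f s$ completes the proof.
\end{proof}

The center $\f k_0$ is handled by averaging over $\mathsf H$.
A \emph{character} of a Lie algebra is a real linear functional that vanishes on all brackets.

\begin{lemma}\label{lem:char}
Every character $\chi$ of $\f b_o$ extends to a character of $\f b$.
\end{lemma}
\begin{proof}
By (P2), $\chi'=\chi\circ\alpha$ is a character of $\f l$ that agrees with $\chi$ on $\f l_o$.
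Integrate $\chi$ and $\chi'$ to local homomorphisms $\hat\chi$ and $\hat\chi'$ from $\mathsf B_o$ and $\mathsf L$ to $\R$.
Multiplication $\mathsf B_o\times\mathsf L\to\mathsf B$ is a submersion at the identity, with local fibers $\{(b_ok^{-1},ka)\mid k\in\exp\f l_o\}$.
Hence
\begin{align*}
\phi(b_oa)=\hat\chi(b_o)+\hat\chi'(a)
\end{align*}
is well defined near the identity of $\mathsf B$.

For $Z\in\f b$, let $\partial_Z$ denote differentiation along $b\mapsto\exp(tZ)b$, and put $\psi_b(Z)=\partial_Z\phi(b)$.
Since $\exp(t\,bX)b=b\exp(tX)$, we obtain
\begin{gather}
\psi_b(bX+Y)=\chi'(X)+\chi(Y),\quad X\in\f a,\ Y\in\f b_o, \label{eqn:psi}\\
\psi_b([Z,Z'])=\partial_{Z'}\psi_b(Z)-\partial_Z\psi_b(Z'). \label{eqn:closed}
\end{gather}

We claim that \eqref{eqn:psi} defines $\psi_b\in\f b^*$ for every $b\in\mathsf B$.
The map $(X,Y)\mapsto bX+Y$ is onto by Lemma~\ref{lem:bounded}.
So \eqref{eqn:psi} is consistent exactly when
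\begin{align*}
(X,Y)\mapsto\big(bX+Y,\ \chi'(X)+\chi(Y)\big)
\end{align*}
has rank at most $\dim\f b$.
This holds near the identity, and hence everywhere by analyticity of the minors.
The resulting $\psi_b$ is analytic in $b$, so \eqref{eqn:closed} also holds everywhere.
By \eqref{eqn:psi} and the adjoint invariance of characters,
\begin{align}
\psi_{b_oba}=\psi_b\circ\Ad_{b_o}^{-1},\qquad b_o\in\mathsf B_o,\ a\in\mathsf L. \label{eqn:equiv}
\end{align}

Equation \eqref{eqn:psi} involves only the action of $b$ on $\f a\subset\f w$.
Both \eqref{eqn:const} and the rank bound pass from $\Gamma$ to its closure $\mathsf H$.
Thus \eqref{eqn:psi} defines a smooth function $h\mapsto\psi_h$ on $\mathsf H$, which by density satisfies \eqref{eqn:closed} for $Z,Z'\in\f c$.
Let
\begin{align*}
\bar\psi=\int_{\mathsf H}\psi_h\,dh
\end{align*}
be its Haar average.
It equals $\chi$ on $\f b_o$.
Derivatives along translations have zero mean, so \eqref{eqn:closed} gives $\bar\psi([\f c,\f c])=0$.

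Write $b_o\in\mathsf B_o$ as $\gamma a$ with $\gamma\in\Gamma$ and $a\in\mathsf L$.
By \eqref{eqn:equiv} and density, $\psi_h\circ\Ad_{b_o}^{-1}=\psi_{\gamma aha^{-1}}$.
The map $h\mapsto\gamma aha^{-1}$ is an automorphism of $\mathsf H$ followed by a translation, so it preserves the Haar probability measure.
Hence $\bar\psi$ is $\mathsf B_o$-invariant, that is, $\bar\psi([\f b_o,\f b])=0$.
As $\f b=\f c+\f b_o$, it is a character.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:group}]
Concatenating the errors of Examples~\ref{ex:group} and~\ref{ex:oct} shows (ii)$\Rightarrow$(i).

Suppose that (i) holds.
Apply Lemma~\ref{lem:sym}, and then apply Lemma~\ref{lem:sphere} until no sphere ideal remains.
This splits off $m$ octonionic models.
Under the hypotheses of Corollary~\ref{cor:group}, Lemma~\ref{lem:sphere} forces $m=0$.

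Consider the remaining factor.
Lemma~\ref{lem:char}, applied to the components of $\pi_0$, extends $\pi_0$ to a homomorphism $\beta_0:\f b\to\f k_0$.
Lemma~\ref{lem:simple} provides $\beta_1,\dots,\beta_q$.
For $i\ge1$, the map $\beta_i$ annihilates the other summands of $\f k$, since they commute with the simple algebra $\f k_i$.
Thus $\beta=(\beta_0,\dots,\beta_q)$ retracts $\f b$ onto $\f k$, and
\begin{align*}
\f g=\f c\cap\ker\beta
\end{align*}
is an ideal of $\f b$ complementary to $\f c_o$ in $\f c$.
Evaluation at $o$ is therefore bijective on $\f g$.
By Lie's theorems, the factor is locally a simply connected Lie group $\G$, with $o=e$ and with $\f g$ the right-invariant fields.

Every $X\in\f l$ normalizes $\f g$, and such fields are group affine (cf.~\cite{Jouan}).
To see this, subtract from $X$ the right-invariant field with the same value at $e$.
The remainder induces a derivation of $\f g$.
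Since $\G$ is simply connected, the same derivation is induced by a field $\tilde X$ satisfying \eqref{eqn:aut}.
The difference between the remainder and $\tilde X$ commutes with $\f g$ and vanishes at $e$, so it is zero.

All fields now extend analytically to $\G$.
The operator $\Delta$ commutes with $\f g\subset\f c$, and hence with left translations.
The factor is therefore a group model, which proves (ii) and the corollary.

For the global statement, put $\M^*=\G\times(\Sph^7)^m$.
By Lemma~\ref{lem:finite}, $\f l$ is isomorphic to its algebra of germs at $o$.
So the simply connected group $\tilde{\mathsf L}$ with Lie algebra $\f l$ acts on $\M^*$.
By analyticity, $\sigma(C^+)$ is invariant on all of $\M^*$ under left translations of $\G$ and rotations of the spheres.
It is thus positive definite everywhere, and the action is transitive.

A finite-dimensional Lie algebra generated by complete vector fields integrates to a group action~\cite{Palais}.
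Hence $\tilde{\mathsf L}$ also acts on $\M$, and it does so transitively by Assumption~\ref{as:rank}.
Both manifolds are simply connected, so both stabilizers equal the connected subgroup with Lie algebra $\f l_o$.
The two homogeneous spaces are therefore equivariantly diffeomorphic.
\end{proof}

\section{Trajectory Independence for Noisy Relative Dynamics}\label{sec:rel}

Let $\G$ be a connected Lie group with Lie algebra $\f g$, and let $\tilde X$ satisfy \eqref{eqn:aut}.
The relative state $g=g_1^{-1}g_2$ considered in~\cite{Rel} obeys
\begin{align}
\dot g=-(\zeta_1+w_1)g+\tilde X(g)+g(\zeta_2+w_2), \label{eqn:rel}
\end{align}
where $w_1$ and $w_2$ are independent $\f g$-valued white noises with covariances $\Sigma_1$ and $\Sigma_2$.
We assume that each input $\zeta_i$ ranges over a subspace containing the range of $\Sigma_i$, so that \eqref{eqn:rel} has the form \eqref{eqn:sys}.

We call $\Sigma_i$ \emph{generating} if its range lies in no proper subalgebra of $\f g$ that is invariant under the derivation $D\tilde X(e)$.
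The next result gives an obstruction even to the weaker property CTI.

\begin{theorem}[CTI for relative dynamics]\label{thm:rel}
Consider \eqref{eqn:rel}.
\renewcommand{\labelenumi}{\textit{(\roman{enumi})}}
\begin{enumerate}
\item Suppose that $\Sigma_1$ and $\Sigma_2$ are generating. If the system is CTI for some error function on some nonempty open set, then $\Ad(\G)$ is bounded.
\item If $\Ad(\G)$ is bounded, then positive definite $\Ad$-invariant covariances exist. When $\Sigma_1$ is one of them, the system is NTI for every $\Sigma_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we may replace $\G$ by its universal cover, which has the same adjoint group.
The hypothesis implies that $\f a$ contains all left-invariant and all right-invariant fields.
Let $\omega$ be the coframe of the error near a point $g_0$, and define $S(g)\xi=\omega_g(g\xi)$.

For $\eta\in\f g$, let $A_\eta$ be the matrix in \eqref{eqn:AQ} for the field $g\mapsto\eta g$.
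By \eqref{eqn:anti}, the map $\eta\mapsto A_\eta$ is a representation of $\f g$.
It integrates to a representation $\varrho$ of $\G$.
Since left and right translations commute, \eqref{eqn:AQ} gives
\begin{align}
S(hg_0)=\varrho(h)S(g_0) \label{eqn:S}
\end{align}
for $h$ near $e$.
This formula extends $\omega$ to an analytic coframe on $\G$.
All fields of $\f l$ are analytic, so the matrices in \eqref{eqn:AQ} remain constant on $\G$.

For $C'\in\Sym^2\f a$, put $Q_{C'}=(\omega\otimes\omega)\sigma(C')$.
For $X\in\f l$,
\begin{align*}
\mathcal L_XQ_{C'}=A_XQ_{C'}+Q_{C'}A_X^T+Q_{\ad_XC'} .
\end{align*}
Since $Q_C=Q$ is constant, $Q_{C'}$ is constant for every $C'\in\mathcal C$.
Taking $C'=C^+$ shows that $\omega(Z)$ is bounded on $\G$ for every $Z\in\f a$.

Applied to left-invariant fields, this shows that $S$ is bounded, and by \eqref{eqn:S} so is $\varrho$.
Because $\varrho(h)^{-1}=\varrho(h^{-1})$, the inverse $S^{-1}$ is bounded too.
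Applied to right-invariant fields, it then shows that
\begin{align*}
\Ad_{g^{-1}}\xi=S(g)^{-1}\omega_g(\xi g)
\end{align*}
is bounded for each $\xi\in\f g$.
This proves (i).

For (ii), an invariant covariance is obtained by averaging over the compact closure of $\Ad(\G)$.
Left translation by $h$ fixes the fields $g\mapsto g\zeta$, and it carries $g\mapsto\xi g$ to $g\mapsto(\Ad_h\xi)g$.
It therefore preserves $\Delta$ when $\Sigma_1$ is invariant.
So \eqref{eqn:rel} is a group model.
\end{proof}

\begin{example}[Two IMUs]
For the two vehicles of~\cite{Rel}, we have $\G=\mathsf{SE}_2(3)$, $g=(R,v,x)$, and $\tilde X(g)=(0,0,v)$.
If the gyroscope and accelerometer covariances are positive definite, the range of $\Sigma_i$ consists of the attitude and velocity directions.
The derivation $D\tilde X(e)$ maps the velocity directions onto the position directions, so $\Sigma_i$ is generating.

The matrix $\Ad_g$ contains the unbounded blocks $\hat vR$ and $\hat xR$.
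By Theorem~\ref{thm:rel}, no error function is CTI, and hence none is NTI, on any open set.
The dependence on the estimate in the covariance equations of~\cite{Rel} is thus unavoidable.

For relative attitude alone, $\G=\mathsf{SO}(3)$ is compact.
There, isotropic gyroscope noise on the first vehicle suffices for NTI.
\end{example}

\section{Conclusions}\label{sec:con}

Invariant filtering starts from a Lie group and deduces that the error is trajectory independent.
For input noise satisfying the rank condition, Theorem~\ref{thm:main} reverses this implication.
Trajectory independence of the noisy error locally forces a group structure, group-affine dynamics, and left-invariant noise, and octonionic spheres are the only other factors that can occur.
For relative inertial navigation, Theorem~\ref{thm:rel} shows that changing the error function cannot remove the estimate from the covariance propagation.

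The classification does not cover states that the noise never reaches, noise outside the input channels, or errors that depend on additional observer states.
Example~\ref{ex:five} shows that the class of CTI systems is strictly larger, and we have not classified it.

\appendix[Proof of Lemma~\ref{lem:normal}]

The argument is a local version, allowing reducible spaces, of the method used in~\cite{OR} to compute isometry groups.
For a three-form $\theta$ on a Euclidean space $V$, let $\theta_v\in\so(V)$ be its contraction with $v$.
We use the skew-torsion holonomy theorem~\cite{OR,Nagy} in the following form.
\begin{itemize}
\item[(S)] If a proper subalgebra $\f j\subset\so(V)$ acts irreducibly, then the three-forms with $\theta_v\in\f j$ for all $v$ form a space of dimension at most one.
\end{itemize}

\emph{The torsion form.}
Let $V$ be the tangent space at $o$.
Identify $\f e_o$ with a subalgebra of $\so(V)$ through the isotropy action $Y\cdot v=-\nabla_vY$.
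Let $(\cdot,\cdot)$ be the invariant inner product on $\f p$ dual to $C'$, and let $\f m$ be the orthogonal complement of $\f p_o$.
Evaluation $\f m\to V$ is an isometry, whose inverse we write as $v\mapsto X_v$.

For Killing fields, the Koszul formula reads
\begin{align*}
2\langle\nabla_XY,Z\rangle={}&\langle[X,Y],Z\rangle+\langle[X,Z],Y\rangle\\
&+\langle[Y,Z],X\rangle .
\end{align*}
For $X,Y,Z\in\f m$, its value at $o$ is $([X,Y],Z)$.
Hence $\tau_v=(\nabla X_v)_o$ defines a three-form $\tau$ on $V$.

For $Y\in\f e_o$, the Killing field
\begin{align}
[Y,X_v]-X_{Y\cdot v} \label{eqn:diff}
\end{align}
belongs to $\f e_o$.
Since the flow of $Y$ preserves $\nabla$, the covariant derivative of this field at $o$ is $(Y\cdot\tau)_v$.
Consequently, $Y\cdot\tau$ lies in the $\f e_o$-invariant space
\begin{align*}
\mathcal P=\{\theta\in\Lambda^3V^*\mid\theta_v\in\f e_o\text{ for all }v\}.
\end{align*}

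\emph{The case of invariant torsion.}
Suppose that $\f e_o\cdot\tau=0$.
Then \eqref{eqn:diff} vanishes, so $\f e_o$ normalizes $\f m$.
The space $\f m+[\f m,\f m]$ is an ideal of $\f p$.
Its orthogonal complement is an ideal contained in $\f p_o$, and is zero by (F).
Hence $\f e_o$ normalizes $\f p$, and $\f p$ is an ideal of $\f e=\f p+\f e_o$.

\emph{The case of noninvariant torsion.}
Suppose that $Y\cdot\tau\ne0$ for some $Y\in\f e_o$.
This form is orthogonal to all invariant forms, so $\f e_o$ acts nontrivially on $\mathcal P$.

Let $\f j$ be the span of all $\theta_v$ with $\theta\in\mathcal P$, which is an ideal of $\f e_o$.
Decompose $V=V_0\oplus V_1\oplus\dots\oplus V_k$ orthogonally into the fixed space of $\f j$ and nontrivial irreducible subspaces.
A form $\theta\in\mathcal P$ vanishes whenever one argument lies in $V_0$ or two arguments lie in different summands.
Therefore
\begin{align*}
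\mathcal P=\bigoplus_{i\ge1}\mathcal P_i,\qquad \f j=\bigoplus_{i\ge1}\f j_i,
\end{align*}
where $\mathcal P_i=\mathcal P\cap\Lambda^3V_i^*$, and $\f j_i=\f j\cap\so(V_i)$ is irreducible on $V_i$.
The $V_i$ are inequivalent $\f j$-modules, and $\f j$ is a direct summand of $\f e_o$.
So $\f e_o$ preserves each $V_i$ and each $\mathcal P_i$.

An action by skew operators on a line is trivial, so some $\mathcal P_i$ has dimension at least two.
For this index, $d=\dim V_i\ge4$, and (S) gives $\f j_i=\so(V_i)$.
This is an ideal of $\f e_o$ that acts trivially on $V_i^\perp$.

Fix an invariant inner product on $\f e$.
As $\f e\cong\f e_o\oplus V$ under $\f e_o$, there is an orthogonal decomposition
\begin{align*}
\f e=\f j_i\oplus\f q\oplus\f z,
\end{align*}
where $\f z$ is the centralizer of $\f j_i$ and $\f q\cong V_i$ is the standard module.
The algebra $\f z$ preserves $\f j_i\oplus\f z$, and hence $\f q$.
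It acts on $\f q$ by skew operators commuting with $\so(d)$, and so it acts trivially.
Thus $\f z$ is an ideal of $\f e$, and so is its orthogonal complement $\f s_1=\f j_i\oplus\f q$.

For $d\ge4$ there is no nonzero $\so(d)$-invariant three-form on $\R^d$.
Hence $[\f q,\f q]\subset\f j_i$, and this bracket is nonzero by invariance of the inner product.
So $(\f s_1,\f j_i)$ is a nonflat compact symmetric pair with isotropy algebra $\so(d)$.
Its curvature is constant and positive, which identifies it with $(\so(d+1),\so(d))$.
Since $(\f s_1)_o=\f j_i$, the ideal $\f s_1$ is a sphere ideal. \hfill$\square$

\end{document}
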